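# Constrained Extensions of General Belief Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Weydert's extension theorem carries any cumulative measure from a set algebra to the power set, at the price of new ranks. It leaves open which further requirements the extension can meet. We give exact answers for finitely additive quasi-measures, allowing the valuation algebra to grow.

- For every valuation algebra, a set of non-strict linear constraints can be met if and only if no finite Dutch book loses at every world. For ranking algebras, stakes come from a fixed refinement of the scale.
- For non-strict polynomial constraints, such as conditional independence, there is a similar criterion with books on repeated draws. It is valid precisely for the algebras that absorb their infinitesimals, which include all ranking and cumulative algebras.
- The groups whose symmetries can always be preserved are all groups, the amenable groups, the supramenable groups or the locally finite groups, according to which of four types the algebra has.

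We also determine the algebras that never have to grow when there are no constraints.

## 1 INTRODUCTION

An agent who enlarges her language has to assign degrees of belief to new propositions. She usually has commitments about them already: some are to be at least as plausible as others, some are independent, and some are exchanged by a symmetry. An extension theorem should tell her whether these commitments can be kept.

The quasi-measures of [Weydert 94] provide a common setting for this question. They include probabilities, ranking measures, and the cumulative measures that combine the two. Theorem 4.2 of that paper, stated there without proof, says that a cumulative measure on an algebra of subsets of $S$ extends to a cumulative measure on $2^S$ over a larger ranking algebra. Related work falls into three groups.

- *Extension without constraints.* Full conditional probabilities exist and can be extended [Krauss 68, Dubins 75]. The same is true of their analogues on ordered vector spaces [Monod 25].
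- *Constraints on particular scales.* There are Dutch book criteria for real assessments [de Finetti 37, Williams 07] and duality theorems for tropical systems [Allamigeon et al. 11, Grigoriev, Podolskii 18].
- *Existence of symmetric measures.* It is known when invariant full conditional probabilities and regular invariant hyperreal probabilities exist, if no values are prescribed [Armstrong 89, Pruss 21].

We strengthen Weydert's theorem to an exact extension criterion that covers every valuation algebra and arbitrary sets of non-strict linear constraints. His statement is the case of a cumulative algebra and no constraints. The main obstacle is that addition need be neither cancellative, nor idempotent, nor a lexicographic mixture of these.

Section 2 collects the algebraic tools. Section 3 proves the linear criterion and identifies the events that are forced to be null. Section 4 treats polynomial constraints and finds the exact range of algebras for which the corresponding criterion holds. Section 5 classifies the symmetries that can always be preserved, and Section 6 the algebras that need no enlargement.

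All measures are finitely additive, and we use the axiom of choice. We do not impose the infinitary coherence condition that Weydert adds for ranking measures.

## 2 VALUATION ALGEBRAS

We write $+,\cdot,0,1,<$ for Weydert's $\#,\circ,n,e,\ll$.

**Definition 2.1** A *valuation algebra* is a commutative semiring $V$ with $0\ne1$ and a linear order such that

1. $v\le v'$ implies $v+w\le v'+w$;
2. $v<v'$ and $w\neq0$ imply $vw<v'w$;
3. $v\le v'$ implies $v'=v+w$ and $v=v'w'$ for some $w,w'$.

An *extension* of $V$ is a valuation algebra containing $V$ as an ordered subsemiring. A *quasi-measure* on an algebra $\mathcal B$ of subsets of $S$ is a map $R:\mathcal B\to V$ that is additive on disjoint pairs and has $R(\emptyset)=0$ and $R(S)=1$.

The element $0$ is least and there are no zero divisors [Weydert 94, Theorem 2.1]. Nonzero factors can be cancelled, although summands in general cannot.

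The fractions $v/w$, with the usual rules for sum, product and order, form an extension of $V$. By (3), every fraction $\le1$ already lies in $V$, so the two algebras have the same quasi-measures. **We therefore assume that nonzero values are invertible**, and write $V^\times$ for their group.

If $1+1=1$, then $+$ is $\max$ and $V=\Gamma\cup\{0\}$ for a linearly ordered abelian group $\Gamma$. These are the *ranking algebras*.

The *cumulative algebra* $H(\Gamma)$ consists of $0$ and the pairs $(\gamma,r)\in\Gamma\times\mathbb R_{>0}$, where $\gamma$ is the *rank*. Pairs are ordered lexicographically and multiplied componentwise. At equal ranks the real parts are added. At different ranks the sum is the larger pair.

**Definition 2.2** A value $\varepsilon$ is *infinitesimal* if $k\varepsilon\le1$ for all $k\in\mathbb N$. The algebra is *absorbing* if $1+\varepsilon=1$ for every infinitesimal $\varepsilon$. An algebra with $1+1>1$ has

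- *real type* if $0$ is its only infinitesimal;
- *cumulative type* if it is absorbing and has a nonzero infinitesimal;
- *nonstandard type* if it is not absorbing.

Together with the ranking algebras, which are absorbing, these types exhaust all cases.

**Definition 2.3** The *stake algebra* $K=K(V)$ is $V$ itself if $1+1>1$. For a ranking algebra with group $\Gamma$, it is the ranking algebra of the lexicographic product $\Gamma\times\mathbb Q$.

Note that $V\subseteq V^*$ gives $K(V)\subseteq K(V^*)$.

**Theorem 2.1** Let $V$ be a valuation algebra.

1. If $a+b+t=a+b$, then $a+t=a$ or $b+t=b$.
2. The algebra $K(V)$ has elements $\theta>1$. For each of them there is $\eta>1$ with $\eta^2\le\theta$.
3. If $N$ is a convex subgroup of $V^\times$, then $V/N=V^\times/N\cup\{0\}$ is a valuation algebra, and the quotient map is a monotone homomorphism.

**Proof:** 1. Say $a\le b$. Then $2b=a+b+w$ for some $w$, so $2b+t=2b$. Hence $2b+2t=2b$, and we cancel the factor $2$.

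2. This is clear for $\Gamma\times\mathbb Q$. Otherwise $2>1$. Given $\theta>1$, we may decrease it so that $\theta=1+\delta$ with $\delta\le1$. Put $\eta=1+\delta/3$. Then $\eta^2\le\theta$, and $\eta=1$ would give $1+\delta=1$.

3. For $u\le u'$ in $N$, the value $uv+u'w$ lies between $u(v+w)$ and $u'(v+w)$. So addition of cosets is well defined. The cosets form a linearly ordered group, and the remaining postulates follow by choosing representatives. ∎

For an example, take the nonnegative part of the ordered field $\mathbb R(\varepsilon)$, with $\varepsilon>0$ infinitesimal, and factor out the elements $1+O(\varepsilon^2)$. In the quotient, $1+\varepsilon>1$ but $1+\varepsilon^2=1$. This algebra is neither cancellative nor hierarchical in Weydert's sense.

An *ordered semifield* will mean a commutative semiring with $0\ne1$, invertible nonzero elements, and a linear order for which $0$ is least and both operations are monotone. Differences need not exist.

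Let $T$ be an ordered semifield with $1+1>1$. It contains $\mathbb Q_{\ge0}$, since $k+1=k$ would imply $2k=k$. Define
$$\operatorname{st}(v)=\sup\{q\in\mathbb Q_{\ge0}:q\le v\}\in[0,\infty].$$
Comparison with rational bounds shows that st is monotone and additive. It also shows that $U=\{v:0<\operatorname{st}v<\infty\}$ is a convex subgroup of $T^\times$ on which st is multiplicative.

**Theorem 2.2** Let $T$ be an ordered semifield with $1+1>1$ that contains an absorbing valuation algebra $V$. There is a monotone homomorphism $\pi$ from $T$ to a cumulative algebra $H(\Delta)$ that sends only $0$ to $0$ and is injective on $V$. If $V=H(\Gamma)$, we can arrange that $\Gamma$ is an ordered subgroup of $\Delta$ and $\pi$ is the identity on $V$.

**Proof:** Put $\Delta=T^\times/U$. Since $\mathbb R_{>0}$ is divisible, $\operatorname{st}|_U$ extends to a group homomorphism $s:T^\times\to\mathbb R_{>0}$. Set $\pi(0)=0$ and $\pi(v)=(vU,s(v))$. This map is multiplicative.

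Let $0<v\le w$ and $u=v/w$. Then $1+u\in U$, so
$$\pi(v+w)=\big(wU,\ s(w)(1+\operatorname{st}u)\big).$$
If $u\in U$, the ranks of $\pi(v)$ and $\pi(w)$ agree and $s(v)=s(w)\operatorname{st}u$. Otherwise $vU<wU$ and $\operatorname{st}u=0$. In both cases $\pi(v+w)=\pi(v)+\pi(w)$ and $\pi(v)\le\pi(w)$.

If $\theta=1+\delta>1$ in $V$, then $\delta$ is not infinitesimal. Hence $\operatorname{st}\theta>1$ and $\pi(\theta)>1$, which proves injectivity on $V$.

If $V=H(\Gamma)$, the map $(\gamma,r)\mapsto r$ agrees with st on $V^\times\cap U$. We may then choose $s$ to extend both. ∎

Taking $T=V$, we see that algebras of cumulative type embed in cumulative algebras, and algebras of real type embed in $\mathbb R_{\ge0}$.

## 3 LINEAR CONSTRAINTS

A *gamble* on $S$ is a function with finitely many values in a valuation algebra. For a measurable gamble put
$$R(f)=\sum_v v\,R(f^{-1}(v)).$$
Common refinement of partitions shows that $R(f)$ is linear and monotone in $f$.

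**Definition 3.1** A *linear constraint* over $V$ is a pair $(f,g)$ of $V$-valued gambles. A quasi-measure $R$, with values in an extension of $V$, *satisfies* it if $f,g$ are measurable and $R(f)\le R(g)$.

Examples are comparisons $R(A)\le R(B)$, conditional bounds $R(A\cap B)\le vR(B)$, and symmetries $R(A)=R(\sigma A)$. An equation counts as two constraints.

**Definition 3.2** A *book* against a set $\Sigma$ of linear constraints is a finite combination
$$(f,g)=\sum_i\lambda_i(f_i,g_i),\qquad (f_i,g_i)\in\Sigma,\quad\lambda_i\in K,$$
such that, at each $s\in S$, either $f(s)>g(s)$ or $f(s)=g(s)=0$. Its *support* is $\{s:f(s)\ne0\}$. We write $Z(\Sigma)$ for the family of all subsets of supports of books.

An agent who accepts $\Sigma$ is willing to give up $f$ for $g$, and loses by doing so throughout the support.

Since gambles have finite range, the condition on $(f,g)$ is equivalent to
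$$\theta g\le f\quad\text{pointwise, for some }\theta>1\text{ in }K.\tag{1}$$
Thus sums of books are books, and $Z(\Sigma)$ is an ideal of sets.

The first step is to show that one half of Farkas' lemma survives without additive cancellation.

**Theorem 3.1** Let $K$ be any valuation algebra, and consider finitely many pairs $(f^i,g^i)$ of vectors in $K^{\{0,\dots,n\}}$. At least one of the following holds.

1. Some vector $x$ over $K$ has $x_0=1$ and $f^i\cdot x\le g^i\cdot x$ for all $i$.
2. Some $K$-linear combination $(f,g)$ of the pairs has $f_j\ge g_j$ for all $j$, and $f_0>g_0$.

**Proof:** We use induction on $n$. The case $n=0$ is immediate.

For $n>0$, call a row $(f^i,g^i)$ *upper*, *neutral* or *lower* according as $f^i_n$ is greater than, equal to or less than $g^i_n$. After rescaling, we may assume that $f^i_n=g^i_n+1$ in upper rows and $g^i_n=f^i_n+1$ in lower rows.

Take all neutral rows, all upper rows, and all sums of one upper and one lower row. In each of these, the last coefficient on the left is at least the last coefficient on the right. Delete the last coordinate and apply the induction hypothesis. If alternative 2 holds for the reduced system, it also holds for the original one.

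Otherwise, fix a solution of the reduced system. Evaluate the original rows on it, omitting the last coordinate. Let $a_i,b_i$ be the left and right values of upper row $i$, and $c_k,d_k$ those of lower row $k$. Then
$$a_i\le b_i,\qquad a_i+c_k\le b_i+d_k.$$
It suffices to find $t$ such that, for all $i$ and $k$,
$$a_i+t\le b_i,\qquad c_k\le d_k+t.\tag{2}$$
Indeed, with $x_n=t$, every original row then follows by adding a common multiple of $t$ to both sides of a known inequality.

First consider one pair $i,k$ and drop the indices. Choose $u$ with $a+u=b$. If $c\le d+u$, take $t=u$. Otherwise write $c=d+u+r$. Then
$$b+d+r=a+c\le b+d.$$
By Theorem 2.1(1), $b+r=b$ or $d+r=d$. The latter would give $c=d+u$. So $b+r=b$, and $t=u+r$ satisfies both inequalities.

Let $t_{ik}$ be the value just found. The conditions from upper rows are downward closed in $t$, and those from lower rows are upward closed. Hence $t=\max_k\min_i t_{ik}$ satisfies (2). If there are no lower rows, take $t=0$. If there are lower rows but no upper ones, take $t=\max_kc_k$. ∎

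The two alternatives can hold together, because a surplus may be absorbed by a larger summand. The margin $\theta$ in (1) rules this out and leads to an exact result.

**Theorem 3.2** Let $V$ be any valuation algebra and $\Sigma$ any set of linear constraints over $V$ on $S$.

1. A quasi-measure that satisfies the constraints used in a book vanishes on the support of that book.
2. If $S\notin Z(\Sigma)$, there is a quasi-measure on $2^S$, with values in an extension $V^*$ of $K$, that satisfies $\Sigma$ and whose null sets are exactly the members of $Z(\Sigma)$.

If $V$ is a ranking algebra, so is $V^*$. If $V=H(\Gamma)$, we can take $V^*=H(\Gamma^*)$ with $\Gamma$ an ordered subgroup of $\Gamma^*$.

**Proof:** 1. Compute in the stake algebra of the measure's valuation algebra. By (1),
$$\theta R(g)\le R(f)\le R(g).$$
This forces $R(g)=R(f)=0$, so the support is null.

2. Consider triples $d=(\Sigma_0,\mathcal E,\theta)$, where $\Sigma_0\subseteq\Sigma$ is finite, $\mathcal E$ is a finite family of sets outside $Z(\Sigma)$ that contains $S$, and $\theta>1$ is in $K$. Choose a finite partition of $S$ that makes these data measurable.

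Fix $E\in\mathcal E$. Apply Theorem 3.1 to the relaxed rows $(f,\theta g)$, for $(f,g)\in\Sigma_0$, with one coordinate per cell. Let each cell of $E$ in turn serve as coordinate $0$. Alternative 2 places that cell in the support of a book. This cannot happen for all cells of $E$, since $E\notin Z(\Sigma)$. So the relaxed system has a solution that is nonzero on a cell of $E$.

Add these solutions over $E\in\mathcal E$, divide by the total, and put the mass of each cell on one of its points. We obtain a quasi-measure $R_d:2^S\to K$ with
$$R_d(f)\le\theta R_d(g)\ \text{ for }(f,g)\in\Sigma_0,\qquad R_d(E)>0\ \text{ for }E\in\mathcal E.$$

The triples are directed by enlarging $\Sigma_0$ and $\mathcal E$ and decreasing $\theta$. Take an ultrafilter containing all tails. The corresponding ultrapower $K'$ is an extension of $K$, because the postulates are first-order. The $R_d$ define a quasi-measure $R':2^S\to K'$ that is nonzero outside $Z(\Sigma)$. The margins define $\theta'\in K'$ with $R'(f)\le\theta'R'(g)$ for all $(f,g)\in\Sigma$.

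By Theorem 2.1(2),
$$N=\{u\in K':\theta^{-1}<u<\theta\text{ for all }\theta>1\text{ in }K\}$$
is a convex subgroup containing $\theta'$. Also $N\cap K=\{1\}$. Thus $V^*=K'/N$ extends $K$, and the image of $R'$ satisfies $\Sigma$. It is nonzero outside $Z(\Sigma)$ and vanishes on $Z(\Sigma)$ by part 1.

The equation $1+1=1$ passes to extensions. If $V$ is cumulative, compose with the map of Theorem 2.2. ∎

Given $R:\mathcal B\to V$, let $\Sigma_R$ consist of the pairs $(1_A,R(A)1_S)$ and $(R(A)1_S,1_A)$ for $A\in\mathcal B$. Satisfying $\Sigma_R$ means extending $R$. Let $\mathcal N_R$ be the ideal of subsets of $R$-null events.

**Theorem 3.3** A quasi-measure $R:\mathcal B\to V$ has an extension to $2^S$ satisfying $\Sigma$, with values in some extension of $V$, if and only if no book against $\Sigma\cup\Sigma_R$ has support $S$. If $R$ is cumulative, the extension can be chosen cumulative. For $\Sigma=\emptyset$ there is always an extension whose null ideal is $\mathcal N_R$.

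**Proof:** Apply Theorem 3.2. For the last claim, part 1 applied to $R$ itself gives $Z(\Sigma_R)\subseteq\mathcal N_R$. ∎

For real values, the criterion is de Finetti's, and books that lose only on their support go back to [Williams 07]. For finite systems over the real ranking algebra, it corresponds to tropical linear duality [Allamigeon et al. 11, Grigoriev, Podolskii 18]. The proof of Theorem 3.1 follows the Fourier–Motzkin scheme, which [Maxwell, Smith 23] use for stringent ordered hyperfields, signed relatives of cumulative algebras. The solution of (2) is what lets that scheme work for every valuation algebra.

## 4 POLYNOMIAL CONSTRAINTS

Conditional independence is the nonlinear requirement
$$R(A\cap B\cap C)\,R(C)=R(A\cap C)\,R(B\cap C).$$
We can bet on it by drawing twice from $S$.

A *box* in $\Omega=S^{\mathbb N}$ is a set $E_1\times\dots\times E_k\times S\times S\times\cdots$. A quasi-measure $R$ on $2^S$ determines a quasi-measure $R^\infty$ on the algebra generated by the boxes, with value $\prod_iR(E_i)$ on the box above. It is well defined by refinement of finite partitions and distributivity.

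**Definition 4.1** A *polynomial constraint* of degree $k$ is a pair $(f,g)$ of finite $V$-linear combinations of indicators of boxes with $k$ sides. It is satisfied by $R$ if $R^\infty(f)\le R^\infty(g)$.

For a set $\Sigma$ of such constraints, $\Sigma^\otimes$ consists of the following linear constraints on $\Omega$:

- $(fh,gh)$, where $(f,g)\in\Sigma$ has degree $k$ and $h$ is the indicator of a box whose first $k$ sides are $S$;
- $(h,h')$, where $h,h'$ are indicators of boxes that differ by a finite permutation of coordinates.

Since monomials can be padded with $R(S)=1$, this covers every non-strict inequality between polynomials over $V$ in the values $R(E)$. In particular, $\Sigma$ can prescribe a quasi-measure on a subalgebra, so the next result is again an extension theorem.

**Theorem 4.1** Let $V$ be absorbing, $\Sigma$ a set of polynomial constraints over $V$, and $\mathcal E$ a family of subsets of $S$ containing $S$. The following are equivalent.

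1. Some quasi-measure on $2^S$, with values in an extension of $V$, satisfies $\Sigma$ and is nonzero on every member of $\mathcal E$.
2. No box with all sides in $\mathcal E$ belongs to $Z(\Sigma^\otimes)$.

If $V=H(\Gamma)$, the values can be taken in $H(\Gamma^*)$ for an ordered group $\Gamma^*\supseteq\Gamma$.

For $\mathcal E=\{S\}$, condition 2 excludes books with support $\Omega$. If $\mathcal E$ consists of all nonempty sets, it excludes all books with nonempty support.

**Proof:** If $R$ is as in 1, then $R^\infty$ satisfies $\Sigma^\otimes$ and is nonzero on the boxes in question. Theorem 3.2(1) gives 2. Now assume 2.

*Step 1: a preordered semiring.* Theorem 3.2 gives a quasi-measure $R'$ on $2^\Omega$, with values in an extension of $K$, that satisfies $\Sigma^\otimes$ and is nonzero on boxes with sides in $\mathcal E$.

Let $A$ be the polynomial semiring $K[X_E:E\subseteq S]$. Define a $K$-linear map $L$ on $A$ by
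$$L(X_{E_1}\cdots X_{E_k})=R'(E_1\times\dots\times E_k\times S\times\cdots).$$
The permutation constraints make this well defined. Put $a\preceq b$ if $L(ac)\le L(bc)$ for all $c\in A$.

This preorder is compatible with both operations, has $0$ as a least element, and contains the order of $K$. Writing $\approx$ for its symmetric part, we have
$$X_\emptyset\approx0,\qquad X_S\approx1,\qquad X_{E\cup E'}\approx X_E+X_{E'},\qquad p_f\preceq p_g.\tag{3}$$
Here $E,E'$ are disjoint, and $p_f,p_g$ are the polynomials expressing a constraint $(f,g)\in\Sigma$.

*Step 2: choosing the null elements.* Call a semiring ideal $I\subseteq A$ *closed* if
$$\theta b\preceq b+y,\quad y\in I,\quad 1<\theta\in K\qquad\text{imply}\qquad b\in I.$$
The set $\{a:L(a)=0\}$ is an ideal because $X_E\preceq1$. It is closed because $\theta L(b)\le L(b)$ forces $L(b)=0$. It misses the multiplicative set $W$ of monomials in the $X_E$ with $E\in\mathcal E$, including $1$.

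By Zorn's lemma, there is a maximal closed ideal $I$ missing $W$. We claim that it is prime. For every $d$, the set $(I:d)=\{a:ad\in I\}$ is a closed ideal containing $I$. Suppose that $cd\in I$ and $c,d\notin I$. By maximality, $(I:d)$ contains some $w\in W$. Then $(I:w)$ contains $d$, hence some $w'\in W$. This gives $ww'\in I$, a contradiction.

*Step 3: fractions.* Put $a\preceq_I b$ if $ae\preceq be+y$ for some $e\notin I$ and $y\in I$. This is a compatible preorder in which factors outside $I$ can be cancelled. It therefore extends by cross-multiplication to fractions with denominators outside $I$.

Identify equivalent fractions and call the result $F$. Fractions with numerator in $I$ become zero, and all others are invertible. Since $I$ is closed, no $\theta>1$ of $K$ satisfies $\theta\preceq_I1$. In particular $0\ne1$ in $F$. So $F$ is a partially ordered semifield with least element $0$, and sums of nonzero elements of $F$ are nonzero.

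*Step 4: making the order linear.* Call a compatible preorder on $F$ *proper* if it contains the given order and puts no $\theta>1$ of $K$ at or below $1$. Choose a maximal proper preorder $\sqsubseteq$.

For $t\in F^\times$, define $y\sqsubseteq_t z$ to mean that
$$y\sqsubseteq p(t)\quad\text{and}\quad p(1)\sqsubseteq z$$
for some one-variable polynomial $p$ over $F$. This relation contains $\sqsubseteq$, respects both operations, and has $t\sqsubseteq_t1$.

It is also transitive. Let $p$ witness $y\sqsubseteq_tz$ and $q$ witness $z\sqsubseteq_tw$. If $z\ne0$, then $pq/z$ witnesses $y\sqsubseteq_tw$. If $z=0$, all coefficients of $p$ are $\sqsubseteq0$, so $y\sqsubseteq0\sqsubseteq w$.

Suppose that $t$ and $1$ are incomparable. By maximality, neither $\sqsubseteq_t$ nor $\sqsubseteq_{1/t}$ is proper. Hence there are $\theta>1$ in $K$ and polynomials $p,q$, with coefficients $p_k,q_l$, such that
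$$\theta\sqsubseteq p(t),\quad p(1)\sqsubseteq1,\qquad \theta\sqsubseteq q(t^{-1}),\quad q(1)\sqsubseteq1.$$
Neither polynomial is constant, since $\sqsubseteq$ is proper. So the elements
$$P=\sum_{k\ge1}p_k(1+\dots+t^{k-1}),\qquad Q=\sum_{l\ge1}q_l(t^{-1}+\dots+t^{-l})$$
are nonzero.

Treating $p_k,q_l,t$ as indeterminates over $\mathbb Z$, we have $p(t)-p(1)=(t-1)P$ and $q(t^{-1})-q(1)=(1-t)Q$. Therefore
$$Q\,p(t)+P\,q(t^{-1})=Q\,p(1)+P\,q(1).$$
Both sides have nonnegative integer coefficients, so this identity holds in $F$. It yields $\theta(P+Q)\sqsubseteq P+Q$ and then $\theta\sqsubseteq1$, a contradiction. Thus $\sqsubseteq$ is total.

*Step 5: the measure.* Identifying $\sqsubseteq$-equivalent elements gives an ordered semifield $T$, and $K$ embeds in $T$ by properness. By (3), the map sending $E$ to the image of $X_E$ is additive, normalized and satisfies $\Sigma$. It is nonzero on $\mathcal E$, since $I$ misses $W$.

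If $1+1=1$, addition in $T$ is $\max$, so $T$ is a ranking algebra. Otherwise, compose with the map of Theorem 2.2. ∎

The hypothesis on $V$ cannot be weakened.

**Theorem 4.2** For every non-absorbing $V$ there is a quadratic constraint on $S=\{0,1\}$ that is unsatisfiable over every extension of $V$, although every book against its associated set $\Sigma^\otimes$ has empty support.

**Proof:** Choose an infinitesimal $\varepsilon$ with $1+\varepsilon>1$. With $x=R(\{0\})$ and $y=R(\{1\})$, require
$$(1+\varepsilon)(xx+yy)\le xy+yx.$$
By symmetry we may write $y=x+t$. Then $x^2+y^2=2xy+t^2\ge2xy$. As $x^2+y^2\ne0$, the constraint fails.

A finite part of $\Sigma^\otimes$ involves only the first $k$ coordinates, for some $k\ge2$. Give each binary string of length $k$ with $i$ ones the weight $m_i=1+i(k-i)$, and normalize. This quasi-measure is permutation invariant and positive on every string.

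We have $m_j+m_{j+2}+2=2m_{j+1}$. Since $\varepsilon$ is infinitesimal,
$$(1+\varepsilon)(m_j+m_{j+2})\le2m_{j+1}\qquad(0\le j\le k-2).$$
Thus the constraint holds for each fixed outcome of draws $3,\dots,k$. Summing over outcomes shows that the finite part is satisfied. Theorem 3.2(1) finishes the proof. ∎

Certificates obtained by multiplying with positive polynomials originate in [Pólya 28]. See also [Einsiedler, Tuncel 01] for real coefficients and [Grigoriev, Podolskii 18] for tropical ones. The closest algebraic work is [Fritz 23], and Step 4 adapts his method for extending a semifield preorder to a total one. Here it is carried out relative to a prescribed scale, which must not collapse, and Theorem 3.2 connects it with books.

## 5 SYMMETRIC BELIEF

One motive for cumulative measures is the fair lottery on an infinite set. We now ask when the symmetries of such a belief state survive extension.

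A group $G$ is *amenable* if $2^G$ carries a left-invariant finitely additive probability. It is *supramenable* if every nonempty $E\subseteq G$ has measure $1$ under some left-invariant finitely additive measure $2^G\to[0,\infty]$. It is *locally finite* if its finitely generated subgroups are finite.

**Definition 5.1** A group $G$ is *$V$-admissible* if, for every $G$-set $S$, every invariant $V$-valued quasi-measure on an invariant algebra of subsets of $S$ extends to an invariant quasi-measure on $2^S$ with values in an extension of $V$.

**Theorem 5.1** The $V$-admissible groups are exactly the following.

| Case | Algebra $V$ | Admissible groups |
|---|---|---|
| 1 | ranking | all groups |
| 2 | real type | amenable groups |
| 3 | cumulative type | supramenable groups |
| 4 | nonstandard type | locally finite groups |

In cases 1, 3 and 4, the extension of $R$ can be chosen with null ideal $\mathcal N_R$. In case 2 it can be chosen real-valued, and in case 3 cumulative.

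**Proof of sufficiency:** Let $\Sigma_G$ consist of the pairs $(1_X,1_{\sigma X})$ for $X\subseteq S$ and $\sigma\in G$. In cases 1, 3 and 4 we show that every book against $\Sigma_R\cup\Sigma_G$ has support in $\mathcal N_R$. Theorem 3.2 then applies.

Write $(\sigma u)(s)=u(\sigma^{-1}s)$. Such a book has the form $(a+\sum_i u_i,\ b+\sum_i\sigma_iu_i)$, where $a,b$ are $\mathcal B$-measurable, $R(a)=R(b)$, and
$$\theta\Big(b+\sum_i\sigma_iu_i\Big)\le a+\sum_iu_i\qquad\text{for some }\theta>1.\tag{4}$$

*Case 1.* Put $u=\max_iu_i$. If $u(s)>0$, choose $i$ with $u_i(s)=u(s)$. Evaluating (4) at $\sigma_is$ gives $a(\sigma_is)>u(s)$ or $u(\sigma_is)>u(s)$.

If $u$ has $n$ values, at most $n$ repetitions lead to a point where $a$ exceeds $u(s)$. So $a+u\le a'$, where $a'$ is a maximum of finitely many translates of $a$. Invariance and (4) give
$$\theta R(b)\le R(a')=R(a)=R(b).$$
Thus $R(a')=0$, and the support lies in $\mathcal N_R$.

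*Case 2.* Extend $R$ to $\widetilde R$ by Theorem 3.3. For each $X$, average $\sigma\mapsto\operatorname{st}\widetilde R(\sigma X)$ with a right-invariant mean on $G$.

*Case 3.* By Theorem 2.2 we may assume $V=H(\Gamma)$. We need the following fact:

(∗) If $I$ is an invariant ideal of $2^S$ and $X\notin I$, some invariant finitely additive $\nu:2^S\to[0,\infty]$ vanishes on $I$ and has $\nu(X)=1$.

To prove it, take an ultrafilter $\mathcal U$ containing $X$ and no member of $I$. The map $Y\mapsto\{\sigma:\sigma^{-1}Y\in\mathcal U\}$ is an equivariant Boolean homomorphism into $2^G$. It kills $I$ but not $X$. Pull back an invariant measure that normalizes the image of $X$.

Fix a book, and a finite algebra $\mathcal C$ containing all events used in its constraints. Let $\gamma_1>\dots>\gamma_r$ be the ranks of the nonzero values of $R$ on $\mathcal B\cap\mathcal C$. Let $I_j$ consist of the subsets of events in $\mathcal B$ that are null or have rank at most $\gamma_j$. Put $I_{r+1}=\mathcal N_R$. These ideals are invariant, and $I_1=2^S$.

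Take $\widetilde R$ from Theorem 3.3. For $X\in I_j$, the function
$$\sigma\longmapsto\operatorname{st}\big(\widetilde R(\sigma X)/(\gamma_j,1)\big)$$
is bounded, by invariance of $R$. As $G$ is amenable, we can average it. This gives a finite-valued invariant measure $\mu_j$ on $I_j$. It vanishes on $I_{j+1}$, and $\mu_j(B)=c$ whenever $R(B)=(\gamma_j,c)$.

We now build a finite list of invariant ideals with measures, starting from $(I_1,\mu_1)$. Suppose that the most recent $\mu_j$ in the list has index $j$, and that the last entry is $(J,\nu)$. Let $X$ be the union of the atoms of $\mathcal C$ that belong to $J$ and are $\nu$-null.

- If $X\notin I_{j+1}$, append the invariant ideal generated by $I_{j+1}$ and $X$, with the measure supplied by (∗) for $I_{j+1}$ and $X$. This measure is finite on that ideal.
- If $X\in I_{j+1}$, append $(I_{j+1},\mu_{j+1})$, or stop if $j=r$.

The first operation strictly shrinks $X$, so the process ends. Call the entries $(J_l,\nu_l)$. The ideals decrease, and $\nu_l$ vanishes on $J_{l+1}$. Every $\nu_l$-null member of $\mathcal C\cap J_l$ lies in $J_{l+1}$, or in $\mathcal N_R$ if $l$ is last.

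Choose decreasing ranks $\rho_l$ in the lexicographic product $\Gamma\times\mathbb Q$, using $\gamma_j$ for the entry $(I_j,\mu_j)$. For $Y\in\mathcal C$, put
$$R_0(Y)=(\rho_l,\nu_l(Y)),$$
where $l$ is the first index with $\nu_l(Y)>0$. Put $R_0(Y)=0$ if there is none.

The listed properties show that $R_0$ is a well-defined quasi-measure on $\mathcal C$. It agrees with $R$ on $\mathcal B\cap\mathcal C$ and vanishes only on members of $\mathcal N_R$. Also $R_0(Y)=R_0(\sigma Y)$ whenever both sets are in $\mathcal C$. By Theorem 3.2(1), the support of the book lies in $\mathcal N_R$.

*Case 4.* Sum the translates of (4) over the finite group generated by the $\sigma_i$. The result has the form
$$\theta(\bar b+w)\le\bar a+w,\qquad R(\bar a)=R(\bar b).$$
Take a finite partition in $\mathcal B$ that makes $\bar a,\bar b$ measurable, and refine it so that $w$ is measurable. Divide the value of each old cell equally among its new cells.

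The resulting quasi-measure gives the same value to $\bar a+w$ and $\bar b+w$, so that value is $0$. Hence the support of $\bar a+w$, which contains that of the book, lies in a union of null old cells.

**Proof of necessity:** Let $G$ be admissible and act on itself. In case 2, extend the quasi-measure on $\{\emptyset,G\}$ and take standard parts. This proves amenability.

In cases 3 and 4 we may assume that $G$ is infinite. Choose an infinitesimal $\varepsilon>0$, with $1+\varepsilon>1$ in case 4. Put $c_0=1$ and choose $c_{k+1}$ with $c_{k+1}+\varepsilon=c_k$. This is possible because $c_k+k\varepsilon=1$ gives $\operatorname{st}c_k=1$.

On the finite–cofinite algebra, define
$$R(Y)=|Y|\varepsilon,\qquad R(G\setminus Y)=c_{|Y|}\qquad(Y\text{ finite}).$$
This is an invariant quasi-measure. Let $R^*$ be an invariant extension.

Every nonempty $E$ has $R^*(E)\ge\varepsilon$. Hence $X\mapsto\operatorname{st}(R^*(X)/R^*(E))$ is an invariant measure normalizing $E$, and $G$ is supramenable.

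Finally, suppose that a finite symmetric set $D$ generates an infinite subgroup. König's lemma gives distinct $x_0,x_1,\dots$ with $x_{i+1}x_i^{-1}\in D$. Partition $X=\{x_i:i\ge0\}$ according to this element of $D$. The corresponding translates partition $X\setminus\{x_0\}$. Therefore
$$R^*(X\setminus\{x_0\})+\varepsilon=R^*(X)=R^*(X\setminus\{x_0\}).$$
Adding the value of the complement of $X\setminus\{x_0\}$ yields $1+\varepsilon=1$. This is impossible in case 4. ∎

Abelian groups are supramenable, while $\mathbb Z$ is not locally finite. So translation invariance can always be preserved precisely over the absorbing algebras, the same class that appeared in Section 4.

The averaging in case 2 is classical [von Neumann 29], and (∗) is a form of the invariant measure property studied in [Kellerhals et al. 13]. Supramenability and local finiteness occur in the existence theorems of [Armstrong 89] and [Pruss 21]. Our list of measures adapts the construction in Pruss's Lemma 2 so that it passes through the prescribed ranks. The argument with the ray is from [Scarparo 18] and [Pruss 21]. Theorem 5.1 adds the preservation of an arbitrary given invariant measure and covers every valuation algebra.

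## 6 FIXED SCALES

Weydert observes that his extension cannot in general keep the valuation algebra fixed. We finish by determining when this is possible.

**Theorem 6.1** Every $V$-valued quasi-measure on a set algebra has a $V$-valued extension to the power set if and only if $V$ is isomorphic to $\mathbb R_{\ge0}$ or to the ranking algebra of the trivial group, of $\mathbb Z$, or of $\mathbb R$.

**Proof:** First let $V$ be a ranking algebra. The three listed groups are the Dedekind complete linearly ordered abelian groups, so the condition says that the interval $[0,1]$ of $V$ is complete. In that case the outer measure
$$R^*(X)=\inf\{R(B):X\subseteq B\in\mathcal B\}$$
preserves finite maxima and extends $R$, as in [Weydert 94, Theorem 3.2].

Conversely, take $S=[0,1]\subseteq V$, with the algebra generated by the intervals $[0,v]$. Every nonempty event has a maximum, and $R(B)=\max B$ defines a quasi-measure. A $V$-valued extension must give each nonempty initial segment its supremum. So $[0,1]$ is complete.

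Now let $1+1>1$. For $V=\mathbb R_{\ge0}$, take the standard part of an extension from Theorem 3.3.

Conversely, let $P$ be the set of nonzero infinitesimals of $V$, and let $S$ be the disjoint union of $P$ and the positive integers. Give $\varepsilon\in P$ the mass $\varepsilon$ and the integer $k$ the mass $2^{-k}$.

For finite $Y$ we have $\operatorname{st}R(Y)<1$. Hence $c+R(Y)=1$ has a solution, and every solution has positive standard part. The solution is unique. Indeed, if $c+t$ is another, then $1+t=1$. Choosing $k$ with $kc\ge1$, we get $kc+kt=kc$, and so $c+t=c$. By uniqueness, setting $R(S\setminus Y)=c$ gives a quasi-measure on the finite–cofinite algebra.

Suppose that $R^*$ is a $V$-valued extension. The masses of the integers force $x=R^*(P)$ to be infinitesimal. If $P\neq\emptyset$, then $x>0$ and $2x\in P$. This gives $2x\le R^*(P)=x$, which is impossible.

So $V$ has real type and embeds in $\mathbb R_{\ge0}$. Lower bounds from finite subsets of $X$ and of its complement force $R^*(X)=\sum_{k\in X}2^{-k}$. Thus $V$ contains the real interval $[0,1]$, and $V=\mathbb R_{\ge0}$. ∎

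In particular, every cumulative algebra with a nontrivial rank group carries a measure whose cumulative extensions all need new ranks.
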